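# The Limit of Meta-Semi: Gradient Alignment Forgets the Unlabeled Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

The Meta-Semi algorithm for semi-supervised learning (SSL) trains on a pseudo-labeled sample only when its gradient agrees with the gradient of the labeled loss. Existing guarantees for such filters concern stationarity of the labeled loss, which supervised training also achieves. In this paper, we ask which minimizer the filter selects, and how it depends on the unlabeled data. For linear softmax classifiers with a generic fixed teacher and a full labeled batch, it does not depend on them at all. For every bounded unlabeled distribution whose support surrounds the origin, and from every initialization, the iterates converge almost surely to the Euclidean projection of the teacher onto the labeled minimizers. This holds for a broad class of reweighting rules, and asymptotically for slow moving-average teachers. On diagonal networks started near any positive minimizer, the selected point is instead the *reverse* Kullback–Leibler projection of the teacher. Finally, we give an example in which the filter turns an almost perfect teacher into an almost always wrong student, although the unfiltered objective has an almost perfect minimizer.

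## 1 Introduction

Pseudo labels are cheap but unreliable, so it is natural to let the few trusted labels decide which ones to use. Meta-Semi, proposed by Wang, Guo, Song and Huang [16], does this with a sign test. A teacher from the student's own model class attaches soft labels to the unlabeled samples. These are pooled with the labeled samples, and the student descends along those gradients that have a nonnegative inner product with the gradient of the labeled loss.

The theory of this method and its relatives [3, 12, 14, 16] addresses whether the labeled loss becomes stationary. When labels are scarce, however, that loss has a large set of minimizers, and supervised training already reaches one. Any benefit of the unlabeled data must therefore lie in *which* minimizer is reached. One might expect the filter to fit the labels first and then match the teacher on the unlabeled distribution as well as possible.

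In this paper, we identify the limit and find that this expectation is wrong. The explanation rests on one observation: *every accepted pseudo label pulls the student toward the teacher in parameter space, and the filter closes only at the minimizer nearest to the teacher*. The unlabeled distribution affects the path but not its end point. We prove the following.

- For linear softmax classifiers with any number of classes, the filter can close at only one minimizer (Proposition 1). With three or more classes, this is a special property of the softmax and fails for the squared loss.
- The stochastic iteration converges globally to that minimizer (Proposition 2). With a slow moving-average teacher initialized at the student, it approximately returns the purely supervised solution.
- For two-class deep linear networks, every nondegenerate limit is the projection of the teacher in the metric of the final tangent kernel (Proposition 3). For diagonal networks, we prove convergence from a warm start to the reverse Kullback–Leibler (KL) projection (Proposition 4).
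- The filter can raise the classification error from nearly 0 to nearly 1 (Proposition 5).

We study the reweighting mechanism by itself, with smoothed labels, all labeled samples in each batch, and no MixUp, momentum or weight decay. Our results therefore do not contradict the empirical gains of the complete system in [16].

## 2 Related Work

**Meta-reweighting.** Ren et al. [12] introduced weights given by rectified meta gradients, and Meta-Semi uses a 0-1 version. Stationarity results for such methods appear in [12, 14, 16, 18]; like ours, the analysis in [18] uses the full labeled batch. The closest study of the dynamics is [19], which shows that accumulated meta weights separate clean from noisy labels in wide networks. Its guarantees stop once the trusted loss is small, which is the phase that determines our limit. Zhai et al. [17] show that reweighting a linearly independent training set leaves the implicit bias of gradient descent unchanged, because every update lies in the span of the fitted samples. That argument is unavailable here. Our updates leave the labeled span, the pseudo labels are generally not fitted, and the initialization is erased.

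**Gradient gating and surgery.** Du et al. [3] gate an auxiliary gradient by its cosine with the main gradient. They study convergence of the main loss and observe that the resulting vector field need not be conservative. Projection methods [5, 8] are designed to minimize the auxiliary loss over the minimizers of the main loss. We show that per-sample gating solves a different constrained problem, whose objective never appears in the algorithm. To our knowledge, its limit had not been identified.

**Implicit bias.** Mirror descent, and gradient flow on diagonal networks, select the Bregman projection of the initialization with the unknown in the *first* argument [7, 9]. We obtain the unknown in the *second* argument, which is a reverse information projection in the sense of [2]. In unfiltered linear distillation without labels, the student converges to the projection of the teacher onto the span of the unlabeled inputs [11]. Our projection is determined by the labeled samples instead.

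**Proof techniques.** The convergence argument adapts quasi-Fejér monotonicity [1] to a moving teacher. Lemma 1 is related to identifiability results for softmax-gated mixtures (see, e.g., [10]). We give a proof that allows repeated coefficients, using classical ideas on factoring exponential sums [13] and on Newton polytopes [4].

## 3 The Limit of Meta-Reweighting

We first define the iteration. We then determine where its filter can close, prove convergence to that point, and extend the analysis to deep linear networks.

### 3.1 Problem Setting

Consider the classifier $x\mapsto p(\Theta x)$, where $p$ is the softmax on $K\ge2$ classes. Adding one vector to all rows of $\Theta$ does not change the predictions. We therefore work in $\mathbb H=\{\Theta\in\mathbb R^{K\times d}:\mathbf 1^T\Theta=0\}$, with the Frobenius inner product. There are $n$ labeled samples $(x_i,y_i)$, and unlabeled inputs are drawn from a distribution $P$.

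**Assumption 1.** *The inputs $x_1,\dots,x_n$ are linearly independent, and each $y_i$ is a probability vector with positive entries. The support of $P$ is bounded and contains a neighborhood of the origin.*

Let $R$ bound the norms of all inputs. Write $X=[x_1,\dots,x_n]$, and let $S$ be the span of its columns. Up to a constant, the labeled cross-entropy is

$$G(\Theta)=\sum_{i=1}^n\mathrm{KL}\big(y_i\,\|\,p(\Theta x_i)\big).$$

It vanishes exactly on $\mathcal M=\{\Theta\in\mathbb H:\Theta X=Z\}$, where the columns of $Z$ are the centered vectors $\log y_i$. Its gradient always lies in the normal space of $\mathcal M$, which is

$$\mathbb V=\{V\in\mathbb H:Vu=0\text{ for all }u\in S^\perp\}.$$

A teacher $\Phi\in\mathbb H$ gives an input $u$ the soft pseudo label $p(\Phi u)$. The resulting cross-entropy gradient is

$$g(u;\Theta,\Phi)=\big(p(\Theta u)-p(\Phi u)\big)u^T.$$

At step $t$, we draw $m\ge1$ fresh inputs $u_1,\dots,u_m$ from $P$. The candidate gradients are $g_i=(p(\Theta_tx_i)-y_i)x_i^T$ for $i\le n$, and $g_{n+j}=g(u_j;\Theta_t,\Phi_t)$ for $j\le m$. Starting from fixed $\Theta_0$ and $\Phi_0$, we update

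$$D_t=\sum_{j=1}^{n+m}w_jg_j,\qquad \Theta_{t+1}=\Theta_t-\alpha_tD_t,\qquad \Phi_{t+1}=(1-\gamma)\Phi_t+\gamma\Theta_{t+1}.\tag{1}$$

The teacher is fixed if $\gamma=0$. For $0<\gamma\le1$ it is an exponential moving average (EMA), as in [15, 16].

Meta-Semi takes the weights $w_j$ uniform over the candidates whose score $s_j=\langle g_j,\nabla G(\Theta_t)\rangle$ is nonnegative. We keep ties, following Eq. (9) of [16]. Only the following property of this rule matters.

**Definition 1.** *Weights chosen from the past and the current batch are aligned, with constant $\kappa>0$, if at every step $w_j\ge0$, $\sum_jw_j\le1$, and*

$$\sum_jw_js_j\ge\kappa\max_js_j.$$

*When $\nabla G=0$, so that all scores tie, we also require $w_j\ge\kappa$ for all $j$.*

Meta-Semi is aligned with $\kappa=1/(n+m)$. With the same convention at $\nabla G=0$, so is the normalized rule $w_j\propto\max(s_j,0)$ of [12]. So is averaging at most $k$ candidates with the largest nonnegative scores.

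**Assumption 2.** *The learning rates $\alpha_t>0$ are nonincreasing, $\sum_t\alpha_t=\infty$, and $\sum_t\alpha_t^{3/2}<\infty$.*

### 3.2 Where the Filter Closes

The minimizer nearest to the initial teacher is

$$\Theta^\dagger=\operatorname*{arg\,min}_{\Theta\in\mathcal M}\|\Theta-\Phi_0\|=\Phi_0+(Z-\Phi_0X)(X^TX)^{-1}X^T.\tag{2}$$

It is the unique element of $\mathcal M$ that agrees with $\Phi_0$ on $S^\perp$. It is also the limit of supervised gradient flow started at $\Phi_0$.

Near $\mathcal M$ the labeled gradient is small, but the filter sees only its direction $V\in\mathbb V$. This direction may change erratically, so we need a statement that covers every $V$. For $K\ge3$, some teachers must be excluded.

**Definition 2.** *For $K=2$, every teacher is regular. For $K\ge3$, a teacher $\Phi$ is regular if its restriction to $S^\perp$ has rank $K-1$, and $Z-\Pi\Phi X$ has rank $K-1$ for every permutation matrix $\Pi\ne I$.*

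If $K-1\le n\le d-K+1$, each condition fails only on a proper algebraic subset of $\mathbb H$. Almost every teacher is then regular.

**Proposition 1.** *Let Assumption 1 hold, let $\Phi_0$ be regular, and let $\Theta\in\mathcal M$. Suppose that some nonzero $V\in\mathbb V$ satisfies*

$$\langle g(u;\Theta,\Phi_0),V\rangle\le0\quad\text{for }P\text{-almost every }u.$$

*Then $\Theta=\Theta^\dagger$.*

*Proof.* See Appendix A. ∎

**Interpretation for two classes.** For $K=2$, write the rows of $\Theta$ as $\pm\beta^T/2$ and those of $\Phi_0$ as $\pm\phi^T/2$. We identify $\Theta$ with $\beta$, which only rescales the inner product. In these coordinates,

$$g(u)=\big(\sigma(\beta^Tu)-\sigma(\phi^Tu)\big)u,$$

where $\sigma$ is the logistic function. A sample has a positive score exactly when $(\beta-\phi)^Tu$ and $\nabla G^Tu$ have the same nonzero sign. For nonzero $\beta-\phi$ and $\nabla G$, this double wedge is empty only if the two vectors are antiparallel. That condition does not involve $P$, and it forces $\beta-\phi\in S$.

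**Why more classes are harder.** Suppose that some $\lambda\perp\mathbf 1$ satisfies $(\Theta-\Phi_0)^T\lambda\in S\setminus\{0\}$, and put $V=-\lambda\lambda^T(\Theta-\Phi_0)$. Under the squared loss on logits, the score of $u$ against $V$ is $-(\lambda^T(\Theta-\Phi_0)u)^2\le0$. Thus a single combination of rows can close the filter while the others remain arbitrary on $S^\perp$. The same $V$ closes the softmax filter for the irregular teacher $\Phi_0=0$ when $\lambda=e_1-e_2$. For regular teachers, we show that one combination of softmax probabilities already determines all rows up to a permutation.

### 3.3 Convergence Analysis

We can now state the main result. It does not require the bound on the ratio of gradient norms that is assumed in [16].

**Proposition 2.** *Let Assumptions 1 and 2 hold. Let $\Phi_0$ be regular, let the weights be aligned, and let $\Theta_0\in\mathbb H$ be arbitrary. For every $\varepsilon>0$, there are $T$ and $\gamma_0>0$ such that*

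$$\Pr\Big(\sup_{t\ge T}\|\Theta_t-\Theta^\dagger\|\le\varepsilon\Big)\ge1-\varepsilon\qquad\text{for all }\gamma\in[0,\gamma_0].\tag{3}$$

*This remains true if the unlabeled inputs after step $T$ are arbitrary points in the support of $P$. Moreover:*

*(a) If $\gamma=0$, then $\Theta_t\to\Theta^\dagger$ almost surely.*

*(b) If $\gamma>0$, then $\Theta_t$ and $\Phi_t$ converge to a common point of $\mathcal M$. This point tends to $\Theta^\dagger$ in probability as $\gamma\to0$.*

*Proof.* See Appendix B. ∎

The point $\Theta^\dagger$ is independent of the unlabeled distribution, the student's initialization, the unlabeled batch size, the learning rates and the aligned rule. With the usual choice $\Phi_0=\Theta_0$, it is the supervised solution from the same initialization. Since later inputs may be arbitrary, (3) also covers a finite i.i.d. pool of at least $m(T+1)$ samples visited in epochs. The thresholds $T$ and $\gamma_0$ do depend on $P$, and we claim no rate for them.

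**Interpretation of the proof.** The softmax is the gradient of a convex 1-smooth function, and is therefore cocoercive. Hence

$$\langle g(u;\Theta,\Phi),\Theta-\Phi\rangle\ \ge\ \|p(\Theta u)-p(\Phi u)\|^2\ \ge\ R^{-2}\|g(u;\Theta,\Phi)\|^2.\tag{4}$$

Consider a string that runs from $\Phi_0$ along the teacher's path and then straight to the student. An EMA update leaves its length unchanged. Labeled samples lengthen it by a summable amount, and by (4), accepted pseudo labels shorten it. Proposition 1 forces the shortening to continue until the string is nearly the shortest segment from $\Phi_0$ to $\mathcal M$.

### 3.4 Deep Linear Networks

Now let $K=2$ and $\gamma=0$, and let the predictor be a $C^2$ function $\beta(\theta)$ of network parameters $\theta$. Gradients, scores and updates are all computed with respect to $\theta$. Write $J$ for the Jacobian of $\beta$, and $\Sigma=JJ^T$ for the tangent kernel matrix.

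**Proposition 3.** *Let Assumptions 1 and 2 hold, and let the weights be aligned. Almost surely, if $\theta_t\to\theta_\infty$ and $\Sigma(\theta_\infty)$ is invertible, then*

$$\beta(\theta_\infty)=\operatorname*{arg\,min}_{\beta\in\mathcal M}\ (\beta-\phi)^T\Sigma(\theta_\infty)^{-1}(\beta-\phi).$$

*Proof.* See Appendix C. ∎

The unlabeled data can therefore influence the limit only through the final kernel. For the diagonal network $\beta=\theta\odot\theta$, the kernel $\Sigma=4\operatorname{diag}(\beta)$ is determined by the predictor, and this last dependence disappears. For positive vectors, write $\mathrm{KL}(a\|b)=\sum_k\big(a_k\log(a_k/b_k)-a_k+b_k\big)$.

**Proposition 4.** *Let Assumptions 1 and 2 hold, let the weights be aligned, and let $\beta=\theta\odot\theta$. Let $\phi$ be a positive vector, and let $\bar\beta$ be any positive point of $\mathcal M$. There is $\delta>0$ such that, whenever $\theta_0>0$, $\|\beta_0-\bar\beta\|\le\delta$ and $\sum_t\alpha_t^{3/2}\le\delta$, almost surely*

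$$\beta_t\longrightarrow\beta^\ddagger=\operatorname*{arg\,min}_{\beta\in\mathcal M,\ \beta>0}\mathrm{KL}(\phi\,\|\,\beta).$$

*Proof.* See Appendix C. ∎

The warm start $\bar\beta$ may be arbitrarily far from $\beta^\ddagger$. By comparison, supervised gradient flow from the teacher selects the minimizer of $\mathrm{KL}(\beta\|\phi)$ [7, 9]. The two points differ in general. For $\phi=(1,1)$ and $\mathcal M=\{\beta_1+2\beta_2=7/6\}$, we have $\beta^\ddagger=(1/2,1/3)$, whereas gradient flow stays on the curve $(s,s^2)$.

The reverse projection minimizes $\|\beta\|_1-\sum_k\phi_k\log\beta_k$. As the teacher is rescaled, it thus traces a weighted central path of nonnegative basis pursuit.

## 4 An Example: The Cost of Forgetting

The filter is meant to protect the student from harmful pseudo labels. The following example shows that it can also discard the protection that accurate pseudo labels provide.

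**Setup.** Consider the two-class linear model. Fix $0<\epsilon\le1/4$, and let $P$ be uniform on $[-1,1]\times[-\epsilon,\epsilon]$. The true parameter is $\beta^*=(1,0)$. There is one labeled input $x=(\epsilon,\epsilon)$, which carries its exact class probability $\sigma(\epsilon)$. The teacher is fixed at $\phi=(1,4)$.

Let $\mathrm{err}(\beta)$ be the probability of disagreeing with the Bayes classifier $\operatorname{sign}(u_1)$. Let $U(\beta)$ be the expected KL divergence between the teacher's and the student's predictions, that is, the pseudo-label cross-entropy up to a constant. With constant weights, (1) is stochastic gradient descent on a multiple of $G+mU$.

**Proposition 5.** *In this example, the teacher has error $\epsilon$. Every minimizer of $G+mU$, and every minimizer of $U$ over $\mathcal M$, has error at most $14\epsilon^{2/3}$. In contrast, under Assumption 2, every aligned rule converges almost surely to a classifier with error $1-\epsilon/2$. This holds even when the student starts at $\beta^*$.*

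*Proof.* See Appendix D. ∎

The unlabeled data reveal that the label can be fitted harmlessly by changing the second coordinate. The Euclidean projection ignores this information and reverses the sign of the first coordinate.

## 5 Conclusion

We have determined which minimizer the reweighting rule of Meta-Semi selects in linear models. It is a projection of the teacher that does not involve the unlabeled distribution: Euclidean for a softmax layer, and reverse KL for a warm-started diagonal network. The same limit is shared by all aligned rules. Our analysis leaves open the effects of MixUp, noisy labeled mini-batches, fast teachers and nonlinear feature learning, any of which may restore a dependence on the unlabeled data.

## Broader Impact

This work is theoretical. Its practical message is that agreement with a trusted gradient does not certify the quality of the final model. Where errors are costly, alignment filters should be compared on held-out data with both supervised fine-tuning and unfiltered training.

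# Appendix

## A Proof of Proposition 1

We begin with an identifiability lemma.

**Lemma 1.** *Let $a_1,\dots,a_K$ and $b_1,\dots,b_K$ be linear forms on a finite-dimensional real vector space $H$, with $\sum_ka_k=\sum_kb_k=0$. Suppose that the $b_k$ are affinely independent, that $\lambda\in\mathbb R^K$ is not a constant vector, and that*

$$\frac{\sum_k\lambda_ke^{a_k}}{\sum_ke^{a_k}}=\frac{\sum_k\lambda_ke^{b_k}}{\sum_ke^{b_k}}\quad\text{on }H.$$

*Then there is a permutation $\pi$ with $a_k=b_{\pi(k)}$ and $\lambda_k=\lambda_{\pi(k)}$ for all $k$.*

*Proof.* The additive group $\Gamma$ generated by the $a_k$ and $b_k$ is free abelian of finite rank. Exponentials of distinct linear forms are linearly independent. The real span of $\{e^\ell:\ell\in\Gamma\}$ is therefore a Laurent polynomial ring. It has unique factorization, and its units are the nonzero multiples of single exponentials.

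For a nonzero element $F$, let $N(F)\subset H^*$ be the convex hull of its exponents. Then $N(F_1F_2)=N(F_1)+N(F_2)$. Indeed, leading terms in a generic direction multiply, so the two sides have the same support function. We also use the indecomposability of simplices: every Minkowski summand of a simplex is a point or a positively homothetic copy of it [6, Section 15.1]. These facts give the following claim.

> $(*)$ Suppose that $F$ divides an element whose polytope is a $(K-1)$-dimensional simplex, and also divides a nonzero element with at most $K-1$ terms. Then $F$ is a unit.

Indeed, the first condition gives $\dim N(F)\in\{0,K-1\}$, and the second gives $\dim N(F)\le K-2$.

After subtracting a constant from $\lambda$, assume $\lambda_1=0$. Put

$$A=\sum_ke^{a_k},\qquad A'=\sum_k\lambda_ke^{a_k},\qquad B=\sum_ke^{b_k},\qquad B'=\sum_k\lambda_ke^{b_k}.$$

The hypothesis reads $A'B=AB'$. Since $B'$ is nonzero and has at most $K-1$ terms, $(*)$ shows that $B$ and $B'$ are coprime. Hence $A=QB$ and $A'=QB'$ for some $Q\ne0$.

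The polytope $N(A)=N(Q)+N(B)$ has dimension at least $K-1$ and is the hull of $K$ points. It is therefore a $(K-1)$-dimensional simplex. Also, $A'$ is nonzero and has at most $K-1$ terms. By $(*)$ again, $Q=\mu e^\ell$ is a unit.

Comparing terms in $A=QB$ gives $\mu=1$ and $a_k=b_{\pi(k)}+\ell$ for a permutation $\pi$. Summing over $k$ gives $\ell=0$. Finally, $A'=B'$ gives $\lambda_k=\lambda_{\pi(k)}$. ∎

*Proof of Proposition 1.* Put $\Delta(u)=p(\Theta u)-p(\Phi_0u)$ and $H=\ker V\supseteq S^\perp$. By continuity and Assumption 1, the function $\psi(u)=\Delta(u)^TVu$ is nonpositive on an open ball around the origin. It vanishes on $H$, so each point of $H$ in this ball is a local maximum. At such a point,

$$0=\nabla\psi(u)=V^T\Delta(u).$$

By analyticity, $V^T\Delta=0$ on all of $H$. Thus every nonzero column $\lambda$ of $V$ satisfies

$$\lambda^Tp(\Theta u)=\lambda^Tp(\Phi_0u)\qquad(u\in H).\tag{5}$$

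Such a column is not constant, because $\mathbf 1^TV=0$. For $K=2$, equation (5) gives $\Delta=0$ on $H$. Hence $\Theta=\Phi_0$ on $S^\perp$, and $\Theta=\Theta^\dagger$.

Let $K\ge3$. The rows of $\Phi_0$, restricted to $H$, sum to zero and span a space of dimension $K-1$. They are therefore affinely independent. By Lemma 1, there is a permutation matrix $\Pi$ with $\Theta=\Pi\Phi_0$ on $H$ and $\Pi\lambda=\lambda$. The restricted rows are distinct, so $\Pi$ is the same for all nonzero columns $\lambda$. Thus $\Pi V=V$.

Suppose that $\Pi\ne I$. Its fixed vectors in $\mathbf 1^\perp$ form a space of dimension at most $K-2$, so $\operatorname{rank}V\le K-2$. Since $\Theta-\Pi\Phi_0$ vanishes on $\ker V$,

$$\operatorname{rank}(Z-\Pi\Phi_0X)=\operatorname{rank}\big((\Theta-\Pi\Phi_0)X\big)\le K-2.$$

This contradicts regularity. Therefore $\Theta=\Phi_0$ on $S^\perp$, and $\Theta=\Theta^\dagger$. ∎

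## B Proof of Proposition 2

Below, $c$ and $C$ denote positive constants that may change between lines. They do not depend on $t$ or $\gamma$. Let $\mathbb E_t$ denote expectation conditional on the past before batch $t$, and put $G_t=G(\Theta_t)$. Split $D_t=D_t^l+D_t^u$ into its labeled and unlabeled parts, and define

$$q_t=\sum_{j>n}w_j\|g_j\|^2,\qquad r_t=\sqrt{G_t+\alpha_t},\qquad \zeta_t=\sum_{s\ge t}\alpha_s^{3/2}.$$

All candidate gradients have norm at most $2R$. Pinsker's inequality, the Cauchy–Schwarz inequality and (4) give, respectively,

$$\|D_t^l\|\le C\sqrt{G_t},\qquad \|D_t^u\|^2\le q_t,\qquad \langle D_t^u,\Theta_t-\Phi_t\rangle\ge R^{-2}q_t.\tag{6}$$

As a function of the centered logits $\Theta X$, the loss $G$ is coercive and has a positive definite Hessian. It is thus strongly convex in these logits on each sublevel set. Since $X$ has full column rank, on each sublevel set we have

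$$c\operatorname{dist}(\Theta,\mathcal M)^2\le G(\Theta)\le C\|\nabla G(\Theta)\|^2.\tag{7}$$

For use in Appendix C, we state the next lemma for any $C^2$ parametrization $\Theta(\theta)$, with Jacobian $J$ and $\Sigma=JJ^T$. The symbols $g_j$, $D_t$ and $\nabla G$ still refer to gradients with respect to $\Theta$. The scores are then $\langle g_j,\Sigma\nabla G\rangle$, and the update is $\theta_{t+1}=\theta_t-\alpha_tJ^TD_t$. Define the continuous function

$$h(\theta,\Phi)=\min_{V\in\mathbb V,\ \|V\|=1}\ \mathbb E_{u\sim P}\,\big\langle g(u;\Theta(\theta),\Phi),\Sigma(\theta)V\big\rangle_+^2 ,$$

where $a_+=\max(a,0)$. In the linear model, $\theta=\Theta$ and $\Sigma=I$.

**Lemma 2.** *Suppose that $G_t\le C_0$ and $C_0^{-1}I\preceq\Sigma(\theta_t)\preceq C_0I$. Then, with constants that depend only on $C_0$, $\kappa$, $R$ and the labeled data,*

$$\mathbb E_tq_t\ge c\,h(\theta_t,\Phi_t)-CG_t.\tag{8}$$

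*If, in addition, the Hessian of $\theta\mapsto G(\Theta(\theta))$ has norm at most $C_0$ on the segment $[\theta_t,\theta_{t+1}]$, then*

$$r_{t+1}\le r_t-c\alpha_tr_t+C\alpha_t^{3/2}.\tag{9}$$

*Proof.* The labeled gradients sum to $\nabla G$, so

$$\max_js_j\ge\langle\nabla G,\Sigma\nabla G\rangle/n\ge0.$$

If $\nabla G\ne0$, let $V=\nabla G/\|\nabla G\|$, which is determined by the past. Alignment and (6) give

$$\kappa\langle g_{n+1},\Sigma V\rangle_+\le\langle D_t,\Sigma V\rangle\le C\big(\sqrt{G_t}+\sqrt{q_t}\big).$$

Squaring and taking conditional expectations proves (8). If $\nabla G=0$, then $q_t\ge\kappa\|g_{n+1}\|^2$, which also implies (8).

Alignment and (7) give $\langle D_t,\Sigma\nabla G\rangle\ge2cG_t$. By Taylor's theorem, $G_{t+1}\le G_t-2c\alpha_tG_t+C\alpha_t^2$. Since $\alpha_{t+1}\le\alpha_t$, it follows that

$$r_{t+1}^2-r_t^2\le-2c\alpha_tr_t^2+C\alpha_t^2.$$

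Now use $r_{t+1}-r_t\le(r_{t+1}^2-r_t^2)/(2r_t)$ and $r_t\ge\sqrt{\alpha_t}$ to obtain (9). ∎

If (9) holds at steps $s,\dots,t$, then summing it yields

$$r_{t+1}+c\sum_{k=s}^t\alpha_kr_k\le r_s+C\zeta_s.\tag{10}$$

*Proof of Proposition 2.* The proof has four steps.

**Step 1: The labels are fitted.** The loss $G$ is globally smooth, and $\langle D_t,\nabla G\rangle\ge0$. Hence $G_t\le G_0+C\sum_s\alpha_s^2$, and Lemma 2 applies at all steps with deterministic constants.

By (10), we have $\sum_s\alpha_sr_s\le C$, and $r_t\le r_s+C\zeta_s$ for $s\le t$. Averaging the latter inequality with weights $\alpha_s$ gives

$$r_t\le\frac{C+C\sum_{s\le t}\alpha_s\zeta_s}{\sum_{s\le t}\alpha_s}\longrightarrow0.$$

Applying (10) again, we obtain a deterministic sequence $\eta_t\downarrow0$, independent of $\gamma$, such that

$$r_t+\sum_{s\ge t}\alpha_sr_s\le\eta_t.\tag{11}$$

**Step 2: The string shortens.** Put $E_t=\Theta_t-\Phi_t$ and

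$$\Lambda_t=\|E_t\|+\sum_{s<t}\|\Phi_{s+1}-\Phi_s\|.$$

Then $\Lambda_t\ge\|\Theta_t-\Phi_0\|$. Since $\Phi_{t+1}$ lies on the segment from $\Phi_t$ to $\Theta_{t+1}$,

$$\Lambda_{t+1}-\Lambda_t=\|E_t-\alpha_tD_t\|-\|E_t\|.$$

Choose $t_0$ with $\alpha_{t_0}\le R^{-2}$. For $t\ge t_0$, (6) gives

$$\|E_t-\alpha_tD_t^u\|^2\le\|E_t\|^2-R^{-2}\alpha_tq_t.\tag{12}$$

Thus $\Lambda_{t+1}\le\Lambda_t+C\alpha_tr_t$ for $t\ge t_0$. Each earlier increment is at most $2R\alpha_t$. By (11), $\Lambda_t\le B$ for a deterministic constant $B$ independent of $\gamma$.

Using $\|E_t\|\le B$ when taking the square root in (12), we get

$$\Lambda_{t+1}\le\Lambda_t-c\alpha_tq_t+C\alpha_tr_t\qquad(t\ge t_0).\tag{13}$$

Both (11) and (13) hold for every sequence of unlabeled inputs of norm at most $R$.

**Step 3: The student visits the projection.** By (11) and (13), the sums $\sum_{t\ge t_0}\alpha_tq_t$ and $\sum_t\alpha_tG_t$ have deterministic bounds. Therefore (8) gives a constant $C_1$, independent of $T$ and $\gamma$, such that

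$$\mathbb E\sum_{t=t_0}^T\alpha_th(\Theta_t,\Phi_t)\le C_1.\tag{14}$$

This uses fresh samples only up to step $T$.

Fix $\varepsilon'\in(0,1)$. By Proposition 1, $h(\cdot,\Phi_0)$ has no zero on $\mathcal M\setminus\{\Theta^\dagger\}$. By continuity and compactness, there is $\delta\in(0,\varepsilon']$ such that

$$\|\Theta-\Phi_0\|\le B,\quad G(\Theta)\le\delta,\quad \|\Phi-\Phi_0\|\le\delta,\quad h(\Theta,\Phi)<\delta\quad\Longrightarrow\quad\|\Theta-\Theta^\dagger\|\le\varepsilon'.\tag{15}$$

By (7), (11) and (13), we can choose a deterministic $T_0\ge t_0$ such that, for all $t\ge s\ge T_0$,

$$G_t\le\delta,\qquad \operatorname{dist}(\Theta_t,\mathcal M)\le\varepsilon',\qquad \Lambda_t\le\Lambda_s+\varepsilon'.\tag{16}$$

Choose $T>T_0$ with $\delta\sum_{t=T_0}^T\alpha_t\ge C_1/\varepsilon'$, and set $\gamma_0=\min\{1,\delta/(BT)\}$. Each teacher step has length $\gamma\|\Theta_{t+1}-\Phi_t\|\le\gamma\Lambda_{t+1}\le\gamma B$. For $\gamma\le\gamma_0$, the teacher's path up to time $T$ thus has length at most $\delta$.

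By (14) and Markov's inequality, with probability at least $1-\varepsilon'$ some $s\in[T_0,T]$ has $h(\Theta_s,\Phi_s)<\delta$. For this $s$, (15) gives $\|\Theta_s-\Theta^\dagger\|\le\varepsilon'$.

**Step 4: The student stays near the projection.** Let $\rho=\|\Theta^\dagger-\Phi_0\|$. On the event in Step 3, we have $\Lambda_s\le\rho+\varepsilon'+2\delta$. By (16), $\|\Theta_t-\Phi_0\|\le\rho+4\varepsilon'$ for all $t\ge T$. Since $\Theta^\dagger-\Phi_0$ is normal to $\mathcal M$,

$$\begin{aligned}\|\Theta_t-\Theta^\dagger\|^2&=\|\Theta_t-\Phi_0\|^2-\rho^2-2\langle\Theta_t-\Theta^\dagger,\Theta^\dagger-\Phi_0\rangle\\&\le(\rho+4\varepsilon')^2-\rho^2+2\rho\varepsilon'.\end{aligned}$$

Taking $\varepsilon'$ small proves (3), including its extension to arbitrary inputs after step $T$. Letting $\varepsilon\to0$ proves (a).

For (b), the bound $\Lambda_t\le B$ shows that the teacher's path has finite length, so $\Phi_t$ converges. Since $\gamma(\Theta_{t+1}-\Phi_t)=\Phi_{t+1}-\Phi_t\to0$, the student has the same limit. This limit lies in $\mathcal M$ by (11). By (3), it tends to $\Theta^\dagger$ in probability as $\gamma\to0$. ∎

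## C Proofs of Propositions 3 and 4

We use the coordinates $\beta$, in which (6)–(10) hold with the same proofs, and write $h(\theta)=h(\theta,\phi)$. Two observations serve both propositions.

First, $q_t$ is bounded and $\sum_t\alpha_t^2<\infty$. By the convergence theorem for $L^2$-bounded martingales,

$$\sum_t\alpha_t(q_t-\mathbb E_tq_t)\quad\text{converges almost surely.}\tag{17}$$

Second, suppose that $\Sigma=\Sigma(\theta)$ is invertible and $h(\theta)=0$. Then some nonzero $v\in S$ satisfies $\big((\beta-\phi)^Tu\big)\big((\Sigma v)^Tu\big)\le0$ for all $u$ near the origin. Two independent linear forms can both be made positive arbitrarily near the origin, so $\beta-\phi$ is a multiple of $\Sigma v$. Hence

$$h(\theta)=0\quad\Longrightarrow\quad\Sigma(\theta)^{-1}\big(\beta(\theta)-\phi\big)\in S.\tag{18}$$

*Proof of Proposition 3.* Fix a path on which (17) holds and $\theta_t\to\theta_\infty$, with $\Sigma_\infty=\Sigma(\theta_\infty)$ invertible. For some integer $C_0$, which may depend on the path, Lemma 2 applies at all large $t$. By (10), $\sum_t\alpha_tr_t<\infty$. Since $G_t$ converges and $\sum_t\alpha_t=\infty$, we get $\beta_\infty\in\mathcal M$.

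Put $\xi=J(\theta_\infty)^T\Sigma_\infty^{-1}(\beta_\infty-\phi)$. Then $J(\theta_t)\xi=\beta_t-\phi+o(1)$. Since $D_t$ is bounded and $G_t\to0$, (6) gives

$$\xi^T(\theta_t-\theta_{t+1})=\alpha_t\big(J(\theta_t)\xi\big)^TD_t\ge\alpha_t\big(R^{-2}q_t-o(1)\big).$$

The left side has bounded partial sums, so the $\alpha_t$-weighted averages of $q_t$ tend to zero. By (17) and (8), so do those of $h(\theta_t)$. Continuity gives $h(\theta_\infty)=0$.

By (18), $\Sigma_\infty^{-1}(\beta_\infty-\phi)\in S$. Together with $\beta_\infty\in\mathcal M$, this is the optimality condition of the stated strictly convex problem. ∎

*Proof of Proposition 4.* Let $\Psi(\beta)=\mathrm{KL}(\phi\|\beta)$. This function is strictly convex, and its sublevel sets are compact subsets of the open positive orthant. Hence $\beta^\ddagger$ exists, and it is the unique positive point of $\mathcal M$ with $\nabla\Psi\in S$. Since $\partial_k\Psi=1-\phi_k/\beta_k$ and $\Sigma=4\operatorname{diag}(\beta)$,

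$$\Sigma\nabla\Psi=4(\beta-\phi).\tag{19}$$

Let $\mathcal K=\{\theta>0:\Psi(\theta\odot\theta)\le\Psi(\bar\beta)+2\}$. Fix a compact box in the open positive orthant that contains $\mathcal K$ in its interior. Note that $\alpha_t\le\delta^{2/3}$ for all $t$. For small $\delta$, we therefore have $\alpha_t\le1$ and $\Psi(\beta_0)\le\Psi(\bar\beta)+1$, and every step that starts in $\mathcal K$ stays in the box.

Whenever $\theta_t\in\mathcal K$, Lemma 2 applies with constants independent of $\delta$. Taylor's theorem, (19), (6) and $\alpha_t\le r_t$ then give

$$\begin{aligned}\Psi(\beta_{t+1})&\le\Psi(\beta_t)-4\alpha_t(\beta_t-\phi)^TD_t+C\alpha_t^2\\&\le\Psi(\beta_t)-c\alpha_tq_t+C\alpha_tr_t.\end{aligned}\tag{20}$$

If $\theta_0,\dots,\theta_t\in\mathcal K$, then (10) and (20) imply $\Psi(\beta_{t+1})\le\Psi(\beta_0)+C(r_0+\delta)$. Since $G(\bar\beta)=0$, we have $r_0\to0$ as $\delta\to0$. Choose $\delta$ so small that $C(r_0+\delta)\le1$. By induction, all iterates remain in $\mathcal K$.

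As in Step 1 of Appendix B, it follows that $G_t\to0$ and $\sum_t\alpha_tr_t<\infty$. By (20), $\Psi(\beta_t)$ converges and $\sum_t\alpha_tq_t<\infty$. By (17) and (8), $\sum_t\alpha_th(\theta_t)<\infty$ almost surely.

Some subsequence of $\theta_t$ therefore converges to a point of $\mathcal K$ at which $h=0$ and $G=0$. By (18) and (19), the predictor at this point is $\beta^\ddagger$. Hence $\Psi(\beta_t)\to\Psi(\beta^\ddagger)$. Every limit point of $\beta_t$ lies in $\mathcal M$ and attains this minimum value, so it equals $\beta^\ddagger$. ∎

## D Proof of Proposition 5

Here $\mathcal M=\{\beta:\beta_1+\beta_2=1\}$, and the Euclidean projection of $\phi=(1,4)$ onto $\mathcal M$ is $(-1,2)$. By Proposition 2(a), this is the almost sure limit of every aligned rule from every initialization.

Given $u_2$, the teacher errs when $u_1$ lies between $0$ and $-4u_2$, which has probability $2|u_2|$. The classifier $(-1,2)$ is correct when $u_1$ lies between $0$ and $2u_2$, which has probability $|u_2|$. Since $\mathbb E|u_2|=\epsilon/2$, their errors are $\epsilon$ and $1-\epsilon/2$, respectively.

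Let $\hat\beta$ minimize $G+mU$, or minimize $U$ over $\mathcal M$. Since $G\ge0$ and $G(\beta^*)=0$, in both cases $U(\hat\beta)\le U(\beta^*)$. The logistic loss has second derivative at most $1/4$, so

$$U(\beta^*)\le\tfrac18\,\mathbb E(4u_2)^2=\tfrac23\epsilon^2.$$

Pinsker's inequality now gives

$$\mathbb E\big(\sigma(\hat\beta^Tu)-\sigma(\phi^Tu)\big)^2\le\epsilon^2/3.$$

Let $0<s\le1$. If $|u_1|\ge4\epsilon+s$, then $\phi^Tu$ has the sign of $u_1$ and magnitude at least $s$. If $\hat\beta$ errs at such a point, the two predicted probabilities differ by at least $\sigma(s)-1/2\ge s/5$. By Markov's inequality,

$$\mathrm{err}(\hat\beta)\le4\epsilon+s+\frac{25\epsilon^2}{3s^2}.$$

Taking $s=\epsilon^{2/3}$ yields $\mathrm{err}(\hat\beta)\le14\epsilon^{2/3}$. ∎
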